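\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\VSTAT}{\mathrm{VSTAT}}

\title{Multiplicative Weights and the Cost of Ill-Conditioning\\
in Gaussian Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for efficiently learning a Gaussian graphical model usually involve a
condition number. We determine its cost for models on $p$ nodes with
$\ell_1$-width $\lambda$, in which the largest variance times the largest
precision entry is at most $\nu$. A one-pass multiplicative weights algorithm
estimates all partial correlations to accuracy $\epsilon$ from
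$m=O(\lambda^2\nu\epsilon^{-2}\log p)$ samples in time $O(mp^2)$. In high
dimensions this is optimal up to a constant factor. Sparsity lets exhaustive
search avoid the factor $\nu$, but we show that statistical query algorithms with
polynomially many queries still need $m\ge\lambda^2\nu^{1-\eta}/\epsilon^2$, for
every fixed $\eta>0$. For constant $\lambda$ and $\epsilon$, this holds on models
that exhaustive search learns from $O(\nu^{0.35}\log p)$ samples. In a polynomial
range of $\nu$, it also holds for exact graph recovery with no weak edges. The
hard models hide a clique in a Gaussian field on the hypercube.
\end{abstract}

\section{Introduction}

A Gaussian graphical model encodes conditional independence by the zeros of its
precision matrix $\Theta=\Sigma^{-1}$. Recovering these zeros from far fewer
samples than variables is a basic task in high-dimensional statistics. For a
sparse graph, exhaustive search succeeds however strongly the variables are
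correlated \cite{MVL}. The guarantees of standard efficient methods deteriorate
as the model becomes ill-conditioned.

For Ising models, the multiplicative weights algorithm of Klivans and Meka
\cite{KM} needs only a bound on the $\ell_1$-width. Chaturvedi and Scarlett
\cite{CS} adapted it to Gaussian models. With minimum edge strength $\kappa$ and
error probability $\delta$, their sample complexity is
\begin{equation}\label{eq:cs}
O\Big(\frac{\lambda^4\nu^2}{\kappa^4}\log^3\frac p\delta\Big),
\end{equation}
where $\nu$ bounds the product of the largest variance and the largest precision
entry. They asked whether this bound can be reduced, and whether the two
quantities making up $\nu$ can be avoided.

In this paper, we show that the correct rate in this framework is
$\lambda^2\nu\epsilon^{-2}\log p$ at accuracy $\epsilon$, and that multiplicative
weights attains it. The factor $\nu$ is necessary for two different reasons. When
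many weak edges are allowed, the reason is statistical. On sparse graphs the
statistical obstacle disappears, but a computational obstacle of the same size
can remain.

\subsection{Related Work}

\textbf{Upper bounds.} Misra, Vuffray and Lokhov \cite{MVL} recover graphs of
degree $d$ from $O(d\kappa^{-2}\log p)$ samples in time $p^{O(d)}$. Kelner,
Koehler, Meka and Moitra \cite{KKMM} give efficient algorithms free of condition
numbers for attractive and walk-summable models; see \cite{SWMM} for a recent
discussion of the general case. For $\ell_1$-bounded models with comparable
diagonal entries, the entrywise guarantee of CLIME \cite{CLL} corresponds to
$O(\lambda^4\nu^2\epsilon^{-2}\log p)$ samples.

Sharp rates under bounded condition numbers were obtained by Cai, Liu and Zhou
\cite{CLZ} and by Ren, Sun, Zhang and Zhou \cite{RSZZ}. When the spectrum is
bounded, our statistical rate is essentially contained in \cite{RSZZ}. Our
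concern is the dependence on $\nu$, and attaining it online.

\textbf{Computational lower bounds.} The closest work is that of Kelner, Koehler,
Meka and Rohatgi \cite{KKMR24}. They plant a sparse negative spike in the identity
covariance, and give low-degree evidence that efficient algorithms need about
$d^2$ samples. This can account for the factor $\lambda^2/\kappa^2$, but not for a
further factor $\nu$. We use their idea of planting a negative spike, against an
ill-conditioned background. Packings of sparse linear combinations, which drive
our bound, were studied in \cite{KKMR23}. Lin, Mirrokni and Woodruff \cite{LMW}
recently proved a conditional linear condition-number barrier for a different
quantity, the output sparsity in worst-case sparse least squares.

\subsection{Contributions}

\begin{itemize}
\item We give a one-pass algorithm with sample complexity
$O(\lambda^2\nu\epsilon^{-2}\log(p/\delta))$ and runtime $O(mp^2)$
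(Theorem \ref{thm:upper}). At $\epsilon=\kappa$, this is at most the square root of
\eqref{eq:cs}. A variant is scale invariant and needs no model parameters.
\item We prove a matching information-theoretic lower bound, even for testing one
prescribed edge (Theorem \ref{thm:info}).
\item Our main result is a statistical query lower bound on sparse models that
matches the upper bound in $\lambda$, $\epsilon$ and $\nu$ simultaneously, up to a
factor $\nu^{\eta}\log p$ (Theorem \ref{thm:sq}). For exact recovery it covers
$\nu\le(\lambda/\kappa)^{0.88}$. We do not determine the complexity of exact
recovery for larger $\nu$.
\end{itemize}

\section{Problem Statement}

We observe $m$ independent samples of $X\sim\cN(0,\Sigma)$ in $\R^p$. Write
$\Theta=\Sigma^{-1}=[\theta_{ij}]$. A pair $i\neq j$ is an edge if
$\theta_{ij}\ne0$, and its \emph{strength} is
$|\theta_{ij}|/\sqrt{\theta_{ii}\theta_{jj}}$. The least strength of an edge is
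$\kappa$. Logarithms are natural. The letters $C,c$ denote positive constants,
which are absolute unless stated otherwise.

\textbf{Definitions and assumptions.} As in \cite{CS}, let
$\theta_{\max}=\max_i\theta_{ii}$ and $\nu_{\max}=\max_i\Sigma_{ii}$. For
$\lambda,\nu\ge1$, the class $\cG(p,\lambda,\nu)$ consists of the models with
\[
\max_i\sum_{j\ne i}\frac{|\theta_{ij}|}{\theta_{ii}}\le\lambda,
\qquad \theta_{\max}\nu_{\max}\le\nu .
\]
The first quantity is the \emph{width}. We also use the scale-invariant parameter
\[
\Lambda=\max_i\sum_{j=1}^p\frac{|\theta_{ij}|\sqrt{\Sigma_{jj}}}{\sqrt{\theta_{ii}}},
\qquad 1\le\Lambda\le(1+\lambda)\sqrt\nu .
\]

We consider three tasks, with $0<\epsilon\le1$.
\begin{itemize}
\item \emph{Estimation:} output $\hat\Theta$ with
$|\hat\theta_{ij}-\theta_{ij}|\le\epsilon\sqrt{\theta_{ii}\theta_{jj}}$ for all $i,j$.
\item \emph{The edge test:} decide whether the pair $(1,2)$ has strength $0$ or
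strength at least $\epsilon$, with success probability at least $2/3$.
\item \emph{Exact recovery:} output the graph, given that $\kappa\ge\epsilon$.
\end{itemize}
Estimation at accuracy $\epsilon/4$ solves the other two tasks, by thresholding the
estimated strengths at $\epsilon/2$. We prove the upper bound for estimation and
the lower bounds for the edge test.

\section{Overview of the Algorithm}

Let $s_i=1/\theta_{ii}$, and let $w^i$ have entries
$w^i_j=-\theta_{ij}/\theta_{ii}$ for $j\ne i$ and $w^i_i=0$. Then $w^i\cdot X$ is
the best predictor of $X_i$ from the other variables. For $v\in\R^p$ with $v_i=0$,
define the \emph{risk}
\[
\rho_i(v)=\big(\E(X_i-v\cdot X)^2\big)^{1/2}.
\]

We make two main changes to the algorithm of \cite{CS}. First, the update uses only
the sign of the prediction error. This is the exponentiated gradient method
\cite{FS,KW} for the absolute loss. As with the square-root Lasso \cite{BCW}, the
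noise level drops out of the tuning. Second, we estimate $\theta_{ij}$ from the
residuals at both endpoints, using the bias correction of Liu \cite{Liu}. The bias
is then a product of two prediction errors.

The algorithm reads $m=4T$ samples in four consecutive batches of size $T$. It
uses sets $\cR_i$ of $H$ radii each, chosen after the first step as specified in
Theorem \ref{thm:upper}. Put $\ell=\log(2pH/\delta)$ and $\beta=\sqrt{\ell/T}$.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item On the first batch, let $\hat\sigma_j^2$ be the average of $X_j^2$.
\item On the second batch, do the following for each $i$ and $R\in\cR_i$. There is
an expert $e=(j,\pm)$ for each $j\ne i$ and each sign, with value
$x_e=\pm X_j/\hat\sigma_j$. Start from the uniform distribution $\mu^1$ on experts.
At time $t$, define $v^t$ by $v^t\cdot X=R\sum_e\mu^t_ex_e$, read $X^t$, and set
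\[
g^t_e=\mathrm{sign}(v^t\cdot X^t-X^t_i)\,x^t_e,\qquad
\mu^{t+1}_e\propto\mu^t_e\exp(-\beta g^t_e).
\]
Keep the average of $v^1,\dots,v^T$ as a candidate for node $i$.
\item On the third batch, select for each $i$ the candidate $\hat w^i$ with the
least empirical squared error.
\item On the fourth batch, let $\hat c_{ij}$ be the average of $r_ir_j$, where
$r_i=X_i-\hat w^i\cdot X$. Output
\[
\hat\theta_{ii}=\frac1{\hat c_{ii}},\qquad
\hat\theta_{ij}=-\frac{\hat c_{ij}+\hat w^j_i\hat c_{ii}+\hat w^i_j\hat c_{jj}}
{\hat c_{ii}\hat c_{jj}}\quad(i\ne j).
\]
\end{enumerate}
\hrule

\section{Analysis and Sample Complexity}

\subsection{Preliminary Results}

\begin{lemma}\label{lem:gauss}
The following hold.
\begin{enumerate}
\item The variable $\xi_i=X_i-w^i\cdot X=s_i(\Theta X)_i$ satisfies
$\E[\xi_iX_j]=s_i\mathbf 1\{i=j\}$. Hence
$\rho_i(v)^2=s_i+\E((v-w^i)\cdot X)^2$.
\item If $U,V$ are centered and jointly Gaussian and $T\ge\ell\ge1$, then with
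probability at least $1-e^{-10\ell}$, the average of $T$ independent copies of $UV$
is within $C\sqrt{\Var(U)\Var(V)\ell/T}$ of its mean.
\item Let $E,E'$ be symmetric with operator norm below one, and let $L,L'$ be the
densities of $\cN(0,I+E)$ and $\cN(0,I+E')$ relative to $\cN(0,I)$. Then
$\E_{\cN(0,I)}[LL']=\det(I-EE')^{-1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first part follows from $\Theta\Sigma=I$, and the second is Bernstein's
inequality. The third is a Gaussian integral, combined with the identity
$(I+E)[(I+E)^{-1}+(I+E')^{-1}-I](I+E')=I-EE'$.
\end{proof}

\subsection{Bounding the Risk}

Write $\sigma_j^2=\Sigma_{jj}$. We condition on the first batch, and assume that
\begin{equation}\label{eq:scale}
\sigma_j/2\le\hat\sigma_j\le2\sigma_j\quad\text{for all }j.
\end{equation}

\begin{lemma}\label{lem:risk}
Suppose that $T\ge16\ell$ and $R\ge\sum_j|w^i_j|\hat\sigma_j$. With probability at
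least $1-2e^{-10\ell}$, the candidate $\bar v$ for $(i,R)$ satisfies
$\rho_i(\bar v)\le\sqrt{s_i}+CR\sqrt{\ell/T}$.
\end{lemma}

\begin{proof}
We control the second-order terms of the regret by an exponential supermartingale.
This avoids truncating the losses and the logarithms that truncation would cost.
The details are in Appendix \ref{app:risk}.
\end{proof}

\subsection{Graph Recovery and Sample Complexity}

A relative excess risk of $\gamma$ only bounds the error in a normalized
regression coefficient by $\sqrt\gamma$. The last step of the algorithm reduces
this to $O(\gamma)$.

\begin{lemma}\label{lem:debias}
Let $\sqrt{\ell/T}\le\gamma\le c$, and suppose that
$\rho_i(\hat w^i)^2\le(1+\gamma)s_i$ for all $i$. With probability at least
$1-p^2e^{-10\ell}$ over the fourth batch,
$|\hat\theta_{ij}-\theta_{ij}|\le C\gamma\sqrt{\theta_{ii}\theta_{jj}}$ for all $i,j$.
\end{lemma}

\begin{proof}
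Write $r_i=\xi_i+f_i$, where $f_i=(w^i-\hat w^i)\cdot X$ and
$\E f_i^2\le\gamma s_i$. For $i\ne j$, Lemma \ref{lem:gauss} gives
\begin{equation}\label{eq:cross}
\E[\xi_i\xi_j]=s_is_j\theta_{ij},\qquad
\E[\xi_if_j]=-s_is_j\theta_{ij}-s_i\hat w^j_i .
\end{equation}
Therefore
\[
\E[r_ir_j]+\hat w^j_is_i+\hat w^i_js_j=-s_is_j\theta_{ij}+\E[f_if_j],
\qquad |\E[f_if_j]|\le\gamma\sqrt{s_is_j}.
\]
Since $|\theta_{ij}|\le(s_is_j)^{-1/2}$, equation \eqref{eq:cross} also gives
$s_i|\hat w^j_i|\le2\sqrt{s_is_j}$. By the second part of Lemma \ref{lem:gauss},
with the stated probability,
$\hat c_{ij}=\E[r_ir_j]+O(\gamma\sqrt{s_is_j})$ and
$\hat c_{ii}=(1+O(\gamma))s_i$. The numerator in the formula for $\hat\theta_{ij}$
is thus $-s_is_j\theta_{ij}+O(\gamma\sqrt{s_is_j})$, and the denominator is
$(1+O(\gamma))s_is_j$. The claim follows, and the diagonal case is immediate.
\end{proof}

\begin{theorem}\label{thm:upper}
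Algorithm 1 solves the estimation task with probability at least $1-\delta$ in
either of the following cases.
\begin{enumerate}
\item[(a)] The model lies in $\cG(p,\lambda,\nu)$, we take
$\cR_i=\{\lambda\max_j\hat\sigma_j\}$, and
\[
m\ge C\,\frac{\lambda^2\nu}{\epsilon^2}\log\frac{2p}\delta .
\]
\item[(b)] We take $\cR_i=\{2^h\hat\sigma_i:0\le h\le\lceil\log_2T\rceil\}$, and
$m\ge C\Lambda^2\ell/\epsilon^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use $O(p^2H)$ events from Lemmas \ref{lem:gauss}--\ref{lem:debias}, including
\eqref{eq:scale}. Their total failure probability is at most $\delta$.

Let $B_i=\sum_j|w^i_j|\hat\sigma_j$. In case (a), the radius satisfies
$B_i\le R\le2\lambda\sqrt{\nu s_i}$. In case (b), both $B_i$ and $\hat\sigma_i$ are
at most $2\Lambda\sqrt{s_i}\le4\Lambda\hat\sigma_i\le T\hat\sigma_i$. So some
$R\in\cR_i$ satisfies $B_i\le R\le4\Lambda\sqrt{s_i}$.

Fix a small constant $c_0$, and take $C$ large. In both cases, Lemma
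\ref{lem:risk} gives a candidate of risk at most $(1+c_0\epsilon)\sqrt{s_i}$. The
third batch estimates the squared risk of every candidate within a factor
$1\pm c_0\epsilon$. Hence $\rho_i(\hat w^i)^2\le(1+O(c_0\epsilon))s_i$, and Lemma
\ref{lem:debias} completes the proof.
\end{proof}

\textbf{Runtime.} Each sample is used once, at a cost of $O(Hp^2)$ operations, and
only $O(Hp^2)$ numbers are stored. The runtime is $O(mp^2)$ in case (a) and
$O(mp^2\log m)$ in case (b).

\textbf{Comparison with exhaustive search.} Suppose that the degree is at most $d$.
With $O(d\epsilon^{-2}\log p)$ samples, all principal submatrices of order $d+1$ of
the sample covariance are, with high probability, within a factor $1\pm c\epsilon$
of the true ones in the semidefinite order. Regression on the best $d$ variables
then satisfies the hypothesis of Lemma \ref{lem:debias}. So
$O(d\epsilon^{-2}\log p)$ samples suffice for estimation in time $p^{O(d)}$, for
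every $\nu$.

\section{Lower Bounds}

\subsection{An Information-Theoretic Bound}

We compare a direct edge with a common cause spread over many weak edges. This is
the sparse mixture method used in \cite{RSZZ}. The additional step is to give each
auxiliary variable a close copy. Its variance can then be large while its row of
$\Theta$ keeps width one.

\begin{theorem}\label{thm:info}
Let $\lambda\ge1$, $\nu\ge6$, $\epsilon\le1/20$ and
$p\ge(\lambda^2\nu/\epsilon)^3$. Any procedure solving the edge test on
$\cG(p,\lambda,\nu)$ needs
\[
m\ge\frac{\lambda^2\nu\log p}{576\,\epsilon^2}.
\]
\end{theorem}

\begin{proof}
Set $u=\nu/6$, $\gamma=2\epsilon$, $D=\lfloor\lambda^2u/\gamma\rfloor$,
$a=\sqrt{\gamma/(Du)}$ and $n=\lfloor(p-2)/2\rfloor$. Then $Da\le\lambda$. Also
$D\ge\lambda^2u/(2\gamma)$, so $a\le2\gamma/u$.

Take $n$ independent pairs $(Z_j,Z'_j)$, where $Z_j\sim\cN(0,u)$ and $Z'_j-Z_j$ is an
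independent standard normal. A leftover node, if any, is an independent standard
normal. Under $Q$, the pair $(X_1,X_2)$ is independent of these variables and has
covariance $I+\gamma\mathbf 1\mathbf 1^\top$. Its strength is
$\gamma/(1+\gamma)\ge\epsilon$. Under $P_S$, for a $D$-subset $S$ of $[n]$, let
\[
X_i=a\sum_{j\in S}Z_j+\zeta_i\qquad(i=1,2),
\]
with independent standard normals $\zeta_i$. Then $\theta_{12}=0$.

Under $P_S$, rows $1$ and $2$ have width $Da\le\lambda$. For $j\in S$, the row of
$Z_j$ has diagonal entry $1+1/u+2a^2\le3$. Its off-diagonal absolute sum is at most
$1+2a+2a^2D\le1+6\gamma/u$, which is smaller. All other rows, and all rows under
$Q$, have width at most one and diagonal entry at most two. All variances are at
most $2u$. So every model lies in $\cG(p,\lambda,\nu)$.

After whitening under $Q$, the model $P_S$ differs from $Q$ only by a correlation
$r$ between $X_1+X_2$ and $\sum_{j\in S}Z_j$, where $r^2=2\gamma/(1+2\gamma)$. By
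Lemma \ref{lem:gauss}, the one-sample likelihood ratios satisfy
\[
\E_Q[L_SL_{S'}]=\big(1-r^2|S\cap S'|/D\big)^{-1}\le\exp(4\gamma|S\cap S'|/D).
\]
Let $S,S'$ be independent and uniform. The moment generating function of
$|S\cap S'|$ is at most that of a $\mathrm{Binomial}(D,D/n)$ variable \cite{Hoe}.
Thus
\[
1+\chi^2\big(\E_SP_S^{\otimes m},Q^{\otimes m}\big)
\le\exp\Big(\frac{D^2}{n}e^{4\gamma m/D}\Big).
\]
We have $D\le p^{1/3}/12$ and $n\ge p/3$. If $m\le D\log p/(12\gamma)$, the right
side is at most $e^{1/48}$. The total variation distance is then below $0.1$, and no
test succeeds with probability $2/3$. Finally,
$D/(12\gamma)\ge\lambda^2\nu/(576\epsilon^2)$.
\end{proof}

In this range, Theorems \ref{thm:upper} and \ref{thm:info} determine the sample
complexity up to a constant. In particular, width one alone does not allow strong
edges to be found from $p^{o(1)}$ samples, in contrast with Ising models \cite{KM}.

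\subsection{A Statistical Query Bound for Sparse Models}

The models above have degree of order $\lambda^2\nu/\epsilon$ and very weak edges.
We now show that nearly the same bound holds on much sparser models, for algorithms
in the statistical query (SQ) model of \cite{FGRVX}.

An SQ algorithm adaptively submits measurable functions $\phi:\R^p\to[0,1]$. If
$\bar\phi=\E\phi(X)$, the oracle $\VSTAT(m)$ may return any value within
\[
\max\Big\{\frac1m,\sqrt{\frac{\bar\phi(1-\bar\phi)}m}\Big\}
\]
of $\bar\phi$. Up to constants, this is the accuracy that $m$ samples provide. The
algorithm may be randomized, and must succeed for every valid oracle. We use the
following form of the statistical dimension bound of \cite{FGRVX}. A proof is
included in Appendix \ref{app:sq}.

\begin{lemma}\label{lem:sq}
Let $P_1,\dots,P_N$ have densities $L_1,\dots,L_N$ relative to $P_0$. Suppose that
$\E_0L_s^2\le B$ for all $s$, and that $|\E_0[L_sL_t]-1|\le1/(4m)$ for $s\ne t$.
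Distinguishing $P_0$ from an unknown $P_s$ with probability $2/3$ requires at least
$N/(12mB)$ queries to $\VSTAT(m)$.
\end{lemma}

We will add a term $2\epsilon zz^\top$ to a fixed precision matrix, with $z$ sparse.
This is hard to detect if there are superpolynomially many choices of $z$ for which
the variables $z\cdot X$ are nearly uncorrelated. In so large a family, some supports
must overlap. For independent variables and flat vectors with $K$ nonzero entries,
a single overlap already gives correlation $1/K$. We use cancellation in an
ill-conditioned field to reach about $K^{-1/\log2}$.

\subsubsection{A Field on the Hypercube}

Fix integers $b\ge4$ and $q\ge1$, let $M=bq$, and let $u\ge\max\{2,(e/2)^{2q}\}$. Let
$A$ be the adjacency matrix of the hypercube $\{\pm1\}^M$, and define
\[
\Omega=\frac1{M^2}\Big(\Big(\frac M2-q\Big)I-\frac A2\Big)^2+\tau I,
\qquad \tau=\frac1u\binom Mq2^{-M}.
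\]
The nonzero off-diagonal entries are $-(M/2-q)/M^2$ at Hamming distance one and
$1/(2M^2)$ at distance two. So the degree is at most $M^2$, and each off-diagonal
absolute row sum is at most $3/4$. The diagonal entries equal
$((M/2-q)^2+M/4)/M^2+\tau$, which lies in $[1/16,1]$.

For $S\subseteq[M]$, the character $\chi_S(x)=\prod_{j\in S}x_j$ is an eigenvector of
$\Omega$ with eigenvalue $(|S|-q)^2/M^2+\tau$. Hence $\Gamma=\Omega^{-1}$ has
eigenvalue $1/\tau$ when $|S|=q$, and eigenvalue at most $M^2$ otherwise. In
particular, all variances are at most $u+M^2$. The field is a random homogeneous
polynomial of degree $q$, plus noise.

Let $\pi$ be a partition of $[M]$ into $q$ blocks of size $b$. For
$y\in\{\pm1\}^q$, let $x(y)$ be the point that equals $y_j$ throughout the $j$-th
block. Define $f_\pi(x(y))=y_1\cdots y_q$, and let $f_\pi$ vanish at all other points.
This vector has $2^q$ nonzero entries, at mutual distance at least $b$. It is the
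vector of coefficients in the classical polarization identity, and
\begin{equation}\label{eq:fourier}
\langle f_\pi,\chi_S\rangle
=2^q\,\mathbf 1\{S\text{ meets every block of }\pi\text{ in an odd number of points}\}.
\end{equation}

Given a second such partition $\pi'$, call a block of $\pi$ \emph{irregular} if two of
its elements lie in the same block of $\pi'$. Call $(\pi,\pi')$ \emph{separated} if at
most $q/b$ blocks of $\pi$ are irregular. Put $G=(e^2b)^{1/b}$, which tends to $1$ as
$b\to\infty$.

\begin{lemma}\label{lem:corr}
Let $V=u\,4^qb^q/\binom Mq$. Then $f_\pi^\top\Gamma f_\pi\ge V\ge u(4/e)^q$ for every
$\pi$. If $(\pi,\pi')$ is separated, then
\[
0\le f_\pi^\top\Gamma f_{\pi'}\le2M^2G^qe^{-q}\,V .
\]
\end{lemma}

\begin{proof}
Expand $f_\pi^\top\Gamma f_{\pi'}$ in the orthonormal basis $2^{-M/2}\chi_S$. By
\eqref{eq:fourier}, every term is nonnegative.

Form a bipartite multigraph whose vertices are the blocks of $\pi$ and of $\pi'$. Each
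element of $[M]$ is an edge joining the two blocks that contain it. A set of size $q$
is odd on every block of both partitions exactly when it is a perfect matching. If
there are $W$ perfect matchings, the terms with $|S|=q$ therefore sum to
\[
2^{-M}4^qW/\tau=VW/b^q .
\]
For $\pi'=\pi$ we have $W=b^q$. Since $b^q/\binom Mq\ge q!/q^q\ge e^{-q}$, the first
claim follows. Our assumption on $u$ then gives $V\ge e^q$.

Now suppose that there are $t\le q/b$ irregular blocks. Br\'egman's theorem \cite{Bre}
states that a $0/1$ matrix with nonzero row sums $r_j$ has permanent at most
$\prod_j(r_j!)^{1/r_j}$. There are at most $b^t$ ways to match the irregular blocks.
What remains is a simple bipartite graph with degrees at most $b$. The function
$(r!)^{1/r}$ is increasing and $b!\le eb(b/e)^b$, so
\[
\frac W{b^q}\le\Big(\frac{(b!)^{1/b}}b\Big)^{q-t}
\le e^{-q+t}(eb)^{q/b}\le G^qe^{-q}.
\]

By nonnegativity and Parseval's identity, the terms with $|S|\ne q$ sum to at most
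$M^2\langle f_\pi,f_{\pi'}\rangle$. A point in both supports is constant on the edges of
each connected component of the multigraph. At most $q/b$ components contain an
irregular block. Every other component contains at least $b$ blocks of $\pi'$, so there
are at most $q/b$ of these. Thus $\langle f_\pi,f_{\pi'}\rangle\le2^{2q/b}\le G^q$.
Adding the two contributions and using $V\ge e^q$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:pack}
Fix $b$, and let $q$ be large enough in terms of $b$. For every $n\ge1$ there are
$N\ge\exp(c_bq\log q)$ pairs $(\pi_s,J_s)$, where $J_s$ is an $n$-subset of $[n^2]$, such
that for $s\ne t$ the pair $(\pi_s,\pi_t)$ is separated and $|J_s\cap J_t|\le q$.
\end{lemma}

\begin{proof}
Independent uniform choices have these properties with positive probability; see
Appendix \ref{app:pack}.
\end{proof}

\subsubsection{Hiding an Edge}

We now take disjoint copies of this field and plant a clique that contains nodes $1$
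and $2$.

\begin{theorem}\label{thm:sq}
Fix $\eta\in(0,1)$ and $L\ge1$. There are $C,c>0$, depending only on $\eta$ and $L$, such
that the following holds. Let $\nu\ge C$, $\lambda\ge24$ and $\epsilon\le1/50$, with
$\lambda/\epsilon\le\nu^L$, and let $p=\lceil\nu^C\rceil$. If
\[
m\le\frac{\lambda^2\nu^{1-\eta}}{\epsilon^2},
\]
then every SQ algorithm for the edge test on $\cG(p,\lambda,\nu)$ makes at least
$p^{c\log\log p}$ queries to $\VSTAT(m)$. Moreover:
\begin{enumerate}
\item[(a)] This remains true under the promise that the degree is at most
$C\max\{\lambda/\epsilon,\ (\lambda^2\nu/\epsilon^2)^{0.35}\}$.
\item[(b)] If $\nu\le(\lambda/\epsilon)^{0.88}$ and $\epsilon\le(\log\nu)^{-3}$, it remains
true under the further promise that $\kappa\ge\epsilon$. It therefore applies to exact
recovery.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Parameters.} Fix $b\ge4$ with $\log G\le\eta/8$. Set $u=\nu/4$ and
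$k=\lambda/(1024\epsilon)\ge1$, and let
\[
q=\Big\lfloor\min\Big\{\log(k\sqrt u),\ \frac{\log u}{2\log(e/2)}\Big\}\Big\rfloor,
\qquad n=\lfloor k\sqrt u\,e^{-q}\rfloor,\qquad
K=n2^q,\qquad \alpha=\frac1{ne^q}.
\]
Then $u\ge(e/2)^{2q}$ and $\lfloor\frac12\log u\rfloor\le q\le2\log\nu$. Also $n\ge1$, so
\begin{equation}\label{eq:alpha}
k\sqrt u/2\le1/\alpha\le k\sqrt u .
\end{equation}
Since $K=(2/e)^q/\alpha$, the choice of $q$ gives
\begin{equation}\label{eq:K}
k/2\le K\le2\max\{k,\ (k\sqrt u)^{\log2}\}.
\end{equation}
Put $a=2k/K\le4$.

\textbf{The models.} Let $\Theta_0=\Sigma_0^{-1}$ consist of $n^2$ diagonal blocks equal
to $\Omega$, and the identity on the remaining nodes, which include $1$ and $2$. This needs
$2+n^22^M\le p$, which holds for large $C$. For each pair in Lemma \ref{lem:pack}, let
$z_s$ equal $1$ at nodes $1$ and $2$, equal $af_{\pi_s}$ on each copy indexed by $J_s$, and
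vanish elsewhere. Define
\[
\Theta_s=\Theta_0+2\epsilon z_sz_s^\top .
\]

We check that these models lie in $\cG(p,\lambda,\nu)$. Their diagonal entries lie between
$1/16$ and $1+32\epsilon\le2$. Since $\Theta_s\succeq\Theta_0$, their variances are at most
$u+M^2\le\nu/2$. The added term has absolute row sums at most
$8\epsilon(2+2k)\le32\epsilon k$. So the width is at most
$16(3/4+32\epsilon k)=12+\lambda/2\le\lambda$.

The pair $(1,2)$ has strength $0$ under $\Theta_0$ and at least $\epsilon$ under each
$\Theta_s$. The degree is at most $K+1+M^2$. Since $(\log2)/2<0.35$, equation \eqref{eq:K}
gives the promise in (a).

For (b), note that $2/\log2-2>0.885$. For large $\nu$, the assumption
$\nu\le(1024k)^{0.88}$ therefore implies $(k\sqrt u)^{\log2}\le k$. So $K\le2k$ and
$a\ge1$. No edge of $\Theta_0$ joins two points of the support of $z_s$, because $b>2$.
Thus every added edge has strength at least $\epsilon$. Every edge of $\Theta_0$ has
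strength at least $1/(4M^2)\ge(\log\nu)^{-3}\ge\epsilon$ in all the models.

\textbf{Pairwise correlations.} By Lemma \ref{lem:corr} and \eqref{eq:alpha},
\[
z_s^\top\Sigma_0z_s\ge a^2nV\ge a^2nu(4/e)^q=4k^2u\alpha\ge4/\alpha .
\]
For $s\ne t$, Lemmas \ref{lem:corr} and \ref{lem:pack} give
\[
0\le z_s^\top\Sigma_0z_t\le2+2a^2qM^2G^qe^{-q}V .
\]
Let $v_s$ be the unit vector in the direction $\Sigma_0^{1/2}z_s$. Dividing, we obtain
\[
0\le\langle v_s,v_t\rangle\le\alpha/2+2qM^2G^q\alpha\le3M^3G^q\alpha .
\]
We have $G^{2q}\le\nu^{\eta/2}$ and $M\le2b\log\nu$. For large $\nu$, it follows that
\begin{equation}\label{eq:overlap}
\langle v_s,v_t\rangle^2\le\frac{36M^6\nu^{\eta/2}}{k^2u}
\le\frac{\epsilon^2}{4\lambda^2\nu^{1-\eta}}\le\frac1{4m}.
\end{equation}

\textbf{The query bound.} By the Sherman--Morrison formula, whitening by $\Sigma_0^{-1/2}$
turns the $s$-th covariance into $I-\omega_sv_sv_s^\top$, where
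$1-\omega_s=(1+2\epsilon z_s^\top\Sigma_0z_s)^{-1}$. Lemma \ref{lem:gauss} gives
\[
\E_0[L_sL_t]=\big(1-\omega_s\omega_t\langle v_s,v_t\rangle^2\big)^{-1/2}.
\]
For $s\ne t$, this lies in $[1,1+1/(4m)]$, by \eqref{eq:overlap} and the inequality
$(1-x)^{-1/2}\le1+x$ on $[0,1/2]$. For $s=t$, it is at most
$(1+\nu\|z_s\|_1^2)^{1/2}=\nu^{O(L)}$. Lemma \ref{lem:sq} now shows that at least
$\exp(c_bq\log q)/\nu^{O(L)}$ queries are needed. Since $q$ and $\log p$ are both of order
$\log\nu$, this is at least $p^{c\log\log p}$.
\end{proof}

Two cases show the size of the resulting gap.
\begin{itemize}
\item Let $\lambda=24$ and $\epsilon=1/50$. Exhaustive search learns the models in part (a)
from $O(\nu^{0.35}\log p)$ samples. Algorithm 1 uses $O(\nu\log p)$ samples, and SQ
algorithms with polynomially many queries need $m\ge\nu^{1-\eta}$.
\item Let $\epsilon=(\log\nu)^{-3}$, $d=\lambda/\epsilon$ and $\nu=d^{0.88}$. The models in
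part (b) have degree $O(d)$. Up to logarithmic factors, exact recovery takes at most $d$
samples by exhaustive search and $d^{2.88}$ by Algorithm 1. SQ algorithms with polynomially
many queries need $m\ge d^{2.88-\eta}$.
\end{itemize}

\section{Conclusion}

We have shown that $\lambda^2\nu\epsilon^{-2}\log p$ is the high-dimensional sample
complexity of finding strong edges in Gaussian models of bounded width, and that one pass
of multiplicative weights attains it. On the sparse classes of Theorem \ref{thm:sq}, far
fewer samples suffice statistically. Yet no SQ algorithm with polynomially many queries
improves on this rate by a fixed power of $\nu$.

The main remaining question concerns exact recovery with $\nu>(\lambda/\kappa)^{0.88}$.
Our construction gives no further growth much beyond this point. In particular, it does not
exclude an efficient algorithm using $\mathrm{poly}(d,1/\kappa,\log p)$ samples. It would
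also be of interest to obtain the same trade-off by an average-case reduction, so that it
applies outside the SQ model.

\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Proof of Lemma \ref{lem:risk} (Risk of the Averaged Iterate)}\label{app:risk}

Write $\E_{t-1}$ for expectation given the samples before time $t$. By \eqref{eq:scale},
each $x_e$ is a centered Gaussian with standard deviation at most $2$. The assumption on
$R$ gives a distribution $\mu^*$ with $w^i\cdot X=R\sum_e\mu^*_ex_e$; any unused mass is
split equally between two opposite experts.

Let $d^t_e=g^t_e-\langle\mu^t,g^t\rangle$ and
$\psi_t=\log\sum_e\mu^t_e\exp(-\beta d^t_e)$. Telescoping the normalizing constants of
the updates gives
\[
\sum_t\big(\psi_t-\beta\langle\mu^t,g^t\rangle\big)
=\log\sum_e\mu^1_e\exp\Big(-\beta\sum_tg^t_e\Big)
\ge-\log(2p)-\beta\sum_t\langle\mu^*,g^t\rangle .
\]
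We have $\sum_e\mu^t_ed^t_e=0$ and $\exp(-y)\le1-y+2(\cosh y-1)$. The sign in $g^t$ is
common to all experts. Hence, given the past, $|d^t_e|$ is the absolute value of a centered
Gaussian of variance at most $16$. Since $\beta\le1/4$,
\[
\E_{t-1}\exp(\psi_t)\le1+2\big(\exp(8\beta^2)-1\big)\le\exp(32\beta^2).
\]
By Markov's inequality, $\sum_t\psi_t\le32\beta^2T+10\ell=42\ell$ with probability at least
$1-e^{-10\ell}$. On this event,
$\sum_t\langle\mu^t-\mu^*,g^t\rangle\le43\sqrt{T\ell}$.

Let $Y_t=|v^t\cdot X^t-X^t_i|-|w^i\cdot X^t-X^t_i|$. By convexity,
$Y_t\le R\langle\mu^t-\mu^*,g^t\rangle$, so $\sum_tY_t\le43R\sqrt{T\ell}$. By Gaussianity,
\[
\E_{t-1}Y_t=\sqrt{2/\pi}\,\big(\rho_i(v^t)-\sqrt{s_i}\big).
\]
Also $|Y_t|\le|(v^t-w^i)\cdot X^t|$, and the Gaussian on the right has conditional standard
deviation at most $4R$. The centered $Y_t$ are therefore conditionally sub-Gaussian with
parameter $CR$. The Chernoff bound gives $\sum_t(\E_{t-1}Y_t-Y_t)\le CR\sqrt{T\ell}$ with
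probability at least $1-e^{-10\ell}$. Since $\rho_i$ is convex,
\[
\rho_i(\bar v)\le\frac1T\sum_t\rho_i(v^t)\le\sqrt{s_i}+CR\sqrt{\ell/T}.
\]

\section{Proof of Lemma \ref{lem:sq} (Statistical Query Bound)}\label{app:sq}

Consider a query $\phi$, and let $\Delta_s=\E_s\phi-\E_0\phi$. Say that the query
\emph{excludes} $s$ if $\E_0\phi$ is not a valid answer under $P_s$. In that case
$|\Delta_s|<m\Delta_s^2$ and $\E_s\phi\,(1-\E_s\phi)<m\Delta_s^2$. Hence
\[
\Var_0(\phi)\le\E_0\phi\,(1-\E_0\phi)\le\E_s\phi\,(1-\E_s\phi)+|\Delta_s|<2m\Delta_s^2 .
\]
Suppose that $h\ge1$ indices are excluded, which forces $\Var_0(\phi)>0$. Summing over
these indices and applying Cauchy--Schwarz,
\begin{align*}
h\sqrt{\frac{\Var_0(\phi)}{2m}}
&\le\E_0\Big[(\phi-\E_0\phi)\sum_s\mathrm{sign}(\Delta_s)(L_s-1)\Big]\\
&\le\sqrt{\Var_0(\phi)}\,\sqrt{hB+\frac{h^2}{4m}} .
\end{align*}
Thus $h\le4mB$.

Use the oracle that answers $\E_0\phi$ whenever this is valid, and fix the randomness of an
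algorithm making at most $Q$ queries. Its transcript under $P_s$ equals its transcript under
$P_0$ for all but $4mBQ$ values of $s$. Success with probability $2/3$ under $P_0$ and under
every $P_s$ therefore requires $4mBQ/N\ge1/3$.

\section{Proof of Lemma \ref{lem:pack} (A Large Separated Family)}\label{app:pack}

Fix $\pi$, let $\pi'$ be uniform, and put $r=\lceil q/b\rceil$. If $(\pi,\pi')$ is not
separated, then some $r$ blocks of $\pi$ each contain a pair of elements lying in one block
of $\pi'$. There are at most $2^qb^{2r}$ choices of these blocks and pairs.

Generate $\pi'$ by placing the elements in random positions, one pair at a time. Given the
earlier placements, the second element of a pair joins the block of the first with
probability at most $b/(M-2r)\le2/q$. So $(\pi,\pi')$ fails to be separated with probability
at most $2^q(2b^2/q)^r$.

For independent uniform $n$-subsets $J,J'$ of $[n^2]$,
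\[
\mathbb P(|J\cap J'|\ge q)\le\binom nqn^{-q}\le\frac1{q!}.
\]
For large $q$, these two probabilities sum to at most $q^{-q/(2b)}$. Choose
$N=\lfloor q^{q/(5b)}\rfloor$ pairs $(\pi_s,J_s)$ independently and uniformly. By a union
bound over the fewer than $N^2$ ordered pairs $(s,t)$, all the required conditions hold with
positive probability.

\end{document}
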